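# When Hessian Queries Stop Helping: Minimax Regret for Additive Matérn Models with Overlapping Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive models are a standard route to high-dimensional black-box optimization. Rajpal et al. (2023) equip them with a noisy Hessian oracle, which they use to find the dependency graph. We ask how far this oracle can lower regret when it is used throughout the search. We consider the worst case over the unit ball of the additive Matérn reproducing kernel Hilbert space, with smoothness $\nu>2$ and a fixed graph of clique number $d$. With function values alone, the minimax regret is $\widetilde\Theta(T^{(\nu+d)/(2\nu+d)})$ on every graph. We prove that on every sufficiently connected graph, Hessian feedback replaces $d$ in this rate by exactly
$$d-(1-\nu/6)_+\min\{d,6\}.$$
This covers almost every large Erdős–Rényi graph with fixed edge probability. On these graphs, Hessians save at most logarithmic factors once $\nu\ge6$. The obstruction is the overlap between groups. If every maximum clique has a vertex lying in no other maximal clique, Hessians save a polynomial factor for all $\nu>2$. For $\nu\ge(d^2+7d+4)/2$, this condition is also necessary.

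## 1 Introduction

Bayesian optimization (BO) maximizes an unknown function through noisy queries. In high dimension, the function is often modeled as a sum of components, one for each maximal clique of a dependency graph. The exponent of the horizon $T$ in the usual regret bounds then depends on the size of the largest clique, and not on how the cliques overlap.

Rajpal et al. (2023) add a second kind of query, which returns a noisy Hessian and incurs the regret of the queried point. Their algorithm, DSS-GP-UCB, uses Hessians to recover an Erdős–Rényi dependency graph. It then runs GP-UCB on function values alone, so its guarantee has the usual form $\sqrt{T\gamma_T}$, where $\gamma_T$ is the information gain.

This seems to leave much unused. A bump of height $\epsilon$ and width $\rho$ changes function values by $\epsilon$, but it changes the Hessian by $\epsilon/\rho^2$. Narrow bumps are the hard instances for value feedback, so one might expect Hessians always to improve the exponent.

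Whether they do depends on the graph. If the bump has a flat top, its derivatives can be seen only on its flanks. We show that overlapping groups can place these flanks in valleys that are too costly to visit.

We keep the kernel and the oracle of Rajpal et al., with Matérn components as in their experiments. They draw the objective from a Gaussian process (GP). We instead take the worst case over the unit ball of its reproducing kernel Hilbert space (RKHS), the setting in which $\sqrt{T\gamma_T}$ is optimal for value feedback. The graph is fixed, $T\to\infty$, and the smoothness is $\nu>2$. Our contributions are as follows.

- We give an algorithm that improves polynomially on the value-only rate for every graph when $\nu<6$ (Theorem 1).
- We prove that its exponent is optimal on every sufficiently connected graph (Theorem 2). On such graphs, Hessians improve the exponent if and only if $\nu<6$.
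- For $\nu$ large in terms of the clique number, we characterize all graphs on which Hessians improve the exponent (Theorem 3).

## 2 Background

**Additive Matérn models:** Let $G$ be a graph on $\{1,\dots,D\}$ with clique number $d$, and let $\mathcal X=[0,1]^D$. A *maximum* clique is one with $d$ vertices. The additive kernel is $\sum_Ck(\theta_C,\theta'_C)$, where $C$ ranges over the maximal cliques and $k$ is a Matérn kernel with smoothness $\nu>2$ and fixed lengthscale.

Its RKHS $\mathcal H$ consists of the sums $g=\sum_Cg_C(\theta_C)$, with $\|g\|^2=\min\sum_C\|g_C\|_C^2$. We always use the minimizing decomposition, which is linear in $g$. The norm $\|\cdot\|_C$ is equivalent to the Sobolev norm of order $s_C=\nu+|C|/2$ (Wendland, 2004). In particular, $\|g\|$ controls the $C^2$ norm of $g$. We put $s=\nu+d/2$ and $q=\lceil s\rceil$.

Implicit constants may depend on $G$, the kernel and the noise level. The notation $\widetilde O$ hides powers of $\log T$, and $T$ is always large.

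**Local approximation:** We use the Bramble–Hilbert lemma, including its fractional form (Dupont & Scott, 1980). On a cube $Q\subseteq[0,1]^C$ of side $r$ there is a polynomial $\pi_Q$ of degree at most $q$, depending linearly on $g$, such that
$$\sup_Q|g_C-\pi_Q|\le e_Q:=c\,r^\nu|g_C|_{H^{s_C}(Q)}.\tag{1}$$
The squared seminorm is superadditive in $Q$. Hence, for a dyadic child $Q'$ of $Q$, and for a sum over the dyadic cubes of side $r$,
$$e_{Q'}\le e_Q/4,\qquad \sum_Qe_Q^2\lesssim r^{2\nu}\|g\|^2.\tag{2}$$

**Regret:** The gap of a function $w$ is $\Delta_w(\theta)=\max w-w(\theta)$. The regret on an objective $v$ is $R_T=\sum_{t\le T}\Delta_v(\theta_t)$. We express rates through an effective group size $\kappa>0$:
$$\mathsf R_T(\kappa)=T^{(\nu+\kappa)/(2\nu+\kappa)}.$$
The exponent is strictly increasing in $\kappa$.

## 3 Related work

**Additive BO:** Kandasamy et al. (2015) study disjoint groups, Rolland et al. (2018) overlapping groups, and Han et al. (2021) trees. The closest work is Rajpal et al. (2023), who supply our feedback model. They prove upper bounds only.

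**Value feedback:** With values alone, the minimax regret is $\widetilde\Theta(\mathsf R_T(d))$ on every graph. The lower bound is that of Scarlett et al. (2017), applied to one maximum clique. The upper bound follows from the subadditivity of information gain, the Matérn estimate of Vakili et al. (2021), and an $\widetilde O(\sqrt{T\gamma_T})$ algorithm (Li & Scarlett, 2022). Ma & Scarlett (2026) study lower bounds of this form for general kernels. The situation is different for samples from a non-additive Matérn GP in fixed dimension, where values already give $\widetilde O(\sqrt T)$ regret under smoothness conditions (Iwazaki, 2025; Zheng, 2026).

**Derivative feedback:** Derivative data improve regression rates (Hall & Yatchew, 2007; Dai & Chien, 2017). Shekhar & Javidi (2021) show that noisy gradients can greatly reduce regret on GP samples. The tension between informative and inexpensive actions is central to partial monitoring (Kirschner et al., 2020). We know of no earlier result showing that overlap changes the regret exponent under derivative feedback.

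**Techniques:** Our algorithm combines phased experimental design with robust estimation, following Camilleri et al. (2021). Lemma 2 is a form of the determinant argument of Srinivas et al. (2010) and Vakili et al. (2021). Our main construction adapts the counterexamples to Sard's theorem of Whitney (1935) and Grinberg (1985). Theorem 3 uses barycentric spanners (Awerbuch & Kleinberg, 2008) and Yomdin's method of passing from smooth functions to semialgebraic sets (Yomdin & Comte, 2004).

## 4 Design

### 4.1 Feedback model

**Assumption 1.** *The objective satisfies $\|v\|\le1$. A query $\theta_t\in\mathcal X$ returns $v(\theta_t)$ and $\nabla^2v(\theta_t)$, with independent $\mathcal N(0,\sigma^2)$ noise on every entry, where $\sigma>0$. The learner knows $G$, the kernel, $\sigma$ and $T$.*

This assumption holds throughout. We study
$$R_T^*(G)=\inf_{\text{algorithms}}\ \sup_{\|v\|\le1}\mathbb ER_T.$$
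Charging separately for values and Hessians changes our upper bounds by at most a factor of two. All our lower bounds remain valid if each query also returns a gradient with the same noise.

### 4.2 Using Hessians throughout the search

The following heuristic explains the number six. Consider $\rho^{-d}$ peaks of width $\rho$, whose heights must be compared to accuracy $\epsilon$. Using values, each peak takes $\epsilon^{-2}$ queries of regret $\epsilon$. Using Hessians, it takes $\rho^4\epsilon^{-2}$ queries on the flanks, where bounded curvature limits the regret to $\rho^2$. The total cost is
$$\rho^{-d}\min\{\epsilon^{-1},\rho^6\epsilon^{-2}\}.$$
Smoothness requires $\epsilon\lesssim\rho^\nu$. The second term can therefore be of smaller order only if $\nu<6$.

To turn this into an algorithm, associate with a finite measure $\xi$ on $\mathcal X$ the Hilbert norm
$$\|g\|_\xi^2=\|g\|^2+\int\big(g^2+|\nabla^2g|^2\big)\,d\xi,$$
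where $|\nabla^2 g|$ is the Frobenius norm. Call $\xi$ an *$\epsilon$-design for $w$* if
$$|g(\theta)|\le c_0\epsilon\|g\|_\xi\quad\text{for all }g\in\mathcal H\text{ and all }\theta\text{ with }\Delta_w(\theta)\le\epsilon.$$
The constant $c_0$ is fixed in Appendix A. The *cost* of the design is $\int(\Delta_w+\epsilon)\,d\xi$, and its mass is $|\xi|$. Choose a constant $\epsilon_0$ with $\Delta_w\le\epsilon_0/2$ on the unit ball, and put $\epsilon_j=2^{-j}\epsilon_0$.

**Algorithm 1** (parameter $\kappa$; stop whenever $T$ queries have been made).

1. Set $w_0=0$.
2. For $j=0,1,\dots$, while $\epsilon_j>T^{-\nu/(2\nu+\kappa)}$:
   - Among the $\epsilon_j$-designs for $w_j$ of positive integer mass, choose $\xi_j$ with cost at most twice the infimum.
   - Query $O(\log T)$ blocks, each of $|\xi_j|$ independent points with law $\xi_j/|\xi_j|$.
   - Form the median-of-means estimate $\hat v_j$ of Appendix A on $A_j=\{\Delta_{w_j}\le\epsilon_j\}$.
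   - Choose $w_{j+1}$ in the unit ball with $|w_{j+1}-\hat v_i|\le\epsilon_i/32$ on $A_i$ for all $i\le j$. If there is none, take $w_{j+1}=0$.
3. Spend the remaining queries at a maximizer of the last $w_j$.

**Theorem 1.** *For every graph $G$ and every $\nu>2$,*
$$R_T^*(G)=\widetilde O\big(\mathsf R_T(d^*)\big),\qquad d^*=d-(1-\nu/6)_+\min\{d,6\}.$$
*The same rate is attainable when the learner knows $d$ but not $G$.*

### 4.3 Well-connected graphs

The heuristic is tight only if a function of bounded norm can have $\rho^{-d}$ peaks separated by valleys of depth $\rho^2$. A single component oscillating at scale $\rho$ reaches depth only $\rho^s$.

Overlap removes this limitation. Once there are enough auxiliary variables $y$, Sard's theorem fails for $C^q$ functions, and a function $F(y)$ of bounded norm can have an arbitrarily fine grid of critical values. The penalty $(x-F(y))^2$ then ties a clique coordinate $x$ to this grid with constant curvature. We show that the penalty can be assembled from terms on the edges of $G$.

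Call $G$ *well connected* if it is $5d(2q+1)^2$-vertex-connected.

**Theorem 2.** *If $\nu>2$ and $G$ is well connected, then $R_T^*(G)=\Omega(\mathsf R_T(d^*))$.*

**Corollary 1.** *Fix $\nu>2$ and $p_g\in(0,1)$. With probability tending to one as $D\to\infty$, an Erdős–Rényi graph $G\sim G(D,p_g)$ has the property that*
$$R_T^*(G)=\widetilde\Theta\Big(\mathsf R_T\big(d-(6-\nu)_+\big)\Big)\qquad\text{as }T\to\infty.$$

### 4.4 Arbitrary graphs

A vertex is *simplicial* if it belongs to exactly one maximal clique. Moving its coordinate changes only one component of the objective. The deep valleys above therefore cannot be packed along that direction. Let $p_C$ be the number of simplicial vertices in $C$, and define
$$d^\circ=\max_C\left(|C|-\min\Big\{4,\ p_C\,\frac{|C|+8}{2\nu+|C|+8}\Big\}\right).$$
Then $d^\circ<d$ exactly when every maximum clique contains a simplicial vertex.

**Theorem 3.**

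*(a) For every $G$ and every $\nu>2$, $R_T^*(G)=\widetilde O(\mathsf R_T(d^\circ))$.*

*(b) If some maximum clique has no simplicial vertex and $\nu\ge(d^2+7d+4)/2$, then $R_T^*(G)=\Omega(\mathsf R_T(d))$.*

*Thus, for $\nu\ge(d^2+7d+4)/2$, Hessians improve the minimax exponent if and only if every maximum clique contains a simplicial vertex.*

Long paths also bring the smoothness requirement arbitrarily close to six.

**Proposition 1.** *Let $G$ be a path on at least $2L$ vertices. If*
$$\nu\ \ge\ 4+\frac{2}{1-(1-2/(\nu+1))^L},$$
*then $R_T^*(G)=\Omega(\mathsf R_T(2))$. For each $\nu>6$, this holds on all sufficiently long paths.*

The proofs are in the appendices.

## 5 Validation

Our results are theoretical, and we illustrate them on specific graphs. The table lists exponents of $T$ in the minimax regret.

| Graph | $\nu$ | Values only | Values and Hessians |
|---|---|---|---|
| Large $G(D,p_g)$, with high probability | $5/2$ | $\frac{2d+5}{2d+10}$ | exactly $\frac{2d-2}{2d+3}$ |
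| Large $G(D,p_g)$, with high probability | $\ge6$ | $\frac{\nu+d}{2\nu+d}$ | exactly $\frac{\nu+d}{2\nu+d}$ |
| Large balanced complete bipartite graph | $5/2$ | $9/14$ | exactly $4/7$ |
| Perfect matching | $5/2$ | $9/14$ | at most $19/34<4/7$ |
| Path on 8 vertices | $7$ | $9/16$ | exactly $9/16$ |
| Star on 8 vertices | $7$ | $9/16$ | at most $103/187<9/16$ |

The first row combines the graph model of Rajpal et al. with the kernel of their experiments. There, optimal use of Hessians is worth exactly $3.5$ coordinates of the largest clique. The last two rows have the same dimension, number of groups, group size and treewidth, yet their exponents differ.

## 6 Conclusion

For additive Matérn models with $\nu>2$ on a fixed well-connected graph, we have determined how far Hessian feedback can improve the worst-case regret exponent. The improvement vanishes at smoothness six. On arbitrary graphs at high smoothness, simplicial vertices decide whether there is any improvement.

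We have not optimized the dependence on $D$, and Algorithm 1 is not claimed to be computationally efficient. Our lower bounds concern the RKHS ball and do not apply to GP samples. The exact exponent on the remaining graphs, including stars, is left open.

## References

- B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.
- R. Camilleri, J. Katz-Samuels and K. Jamieson. High-dimensional experimental design and kernel bandits. *ICML*, 2021.
- X. Dai and P. Chien. Minimax optimal rates of estimation in functional ANOVA models with derivatives. arXiv:1706.00850, 2017.
- L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge, 1998.
- T. Dupont and R. Scott. Polynomial approximation of functions in Sobolev spaces. *Math. Comp.*, 1980.
- E. Grinberg. On the smoothness hypothesis in Sard's theorem. *Amer. Math. Monthly*, 1985.
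- P. Hall and A. Yatchew. Nonparametric estimation when data on derivatives are available. *Ann. Statist.*, 2007.
- E. Han, I. Arora and J. Scarlett. High-dimensional Bayesian optimization via tree-structured additive models. *AAAI*, 2021.
- S. Iwazaki. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. *NeurIPS*, 2025.
- K. Kandasamy, J. Schneider and B. Póczos. High dimensional Bayesian optimisation and bandits via additive models. *ICML*, 2015.
- J. Kirschner, T. Lattimore and A. Krause. Information directed sampling for linear partial monitoring. *COLT*, 2020.
- Z. Li and J. Scarlett. Gaussian process bandit optimization with few batches. *AISTATS*, 2022.
- C. Ma and J. Scarlett. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.
- M. Rajpal, L. G. Tran, Y. Zhang and B. K. H. Low. Dependency structure search Bayesian optimization for decision making models. arXiv:2308.00629, 2023.
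- P. Rolland, J. Scarlett, I. Bogunovic and V. Cevher. High-dimensional Bayesian optimization via additive models with overlapping groups. *AISTATS*, 2018.
- J. Scarlett, I. Bogunovic and V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*, 2017.
- S. Shekhar and T. Javidi. Significance of gradient information in Bayesian optimization. *AISTATS*, 2021.
- N. Srinivas, A. Krause, S. Kakade and M. Seeger. Gaussian process optimization in the bandit setting. *ICML*, 2010.
- R. Thomas and P. Wollan. An improved linear edge bound for graph linkages. *European J. Combin.*, 2005.
- S. Vakili, K. Khezeli and V. Picheny. On information gain and regret bounds in Gaussian process bandits. *AISTATS*, 2021.
- H. Wendland. *Scattered Data Approximation*. Cambridge, 2004.
- H. Whitney. A function not constant on a connected set of critical points. *Duke Math. J.*, 1935.
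- Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.
- Y. Zheng. Posterior-width UCB. arXiv:2612.11358, 2026.

## A Proof of Theorem 1

We first reduce regret to the cost of designs. We then show how to build designs from families of linear functionals, and finally obtain these families from a multiscale expansion.

**Lemma 1.** *Suppose that every $w$ in the unit ball has an $\epsilon$-design of cost $\widetilde O(\epsilon^{-1-\kappa/\nu})$, uniformly in $w$ and $\epsilon\in[1/T,\epsilon_0]$. Then Algorithm 1 has expected regret $\widetilde O(\mathsf R_T(\kappa))$.*

*Proof.* Adding mass at most one at a maximizer of $w$ makes the mass of a design a positive integer, at extra cost at most $\epsilon$.

*Estimation.* Consider one phase and drop its index. For $\theta\in A$, let $u\in\mathcal H$ represent evaluation at $\theta$ in the inner product $\langle\cdot,\cdot\rangle_\xi$. Then $\|u\|_\xi\le c_0\epsilon$. If a query $X\sim\xi/|\xi|$ returns $(Y,H)$, put
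$$Z=|\xi|\big(Yu(X)+\langle H,\nabla^2u(X)\rangle\big).$$
Let $B$ bound $\mathbb E[Y^2+|H|^2\mid X]$ uniformly over the unit ball. Then
$$\mathbb EZ=v(\theta)-\langle v,u\rangle,\qquad \mathbb EZ^2\le B|\xi|\,\|u\|_\xi^2.$$
A block average therefore has bias at most $c_0\epsilon$ and variance at most $Bc_0^2\epsilon^2$. Set $c_0=1/(64(1+2\sqrt B))$. By Chebyshev's inequality, the average is within $\epsilon/64$ of $v(\theta)$ with probability at least $3/4$.

Take the median over blocks at each point of a $T^{-2}$-net of $A$ of size $T^{O(1)}$, and extend to $A$ by nearest neighbors. Since $v$ is $O(1)$-Lipschitz, $O(\log T)$ blocks give $|\hat v-v|\le\epsilon/32$ on $A$ with probability at least $1-T^{-2}$. There are $O(\log T)$ phases, so failures contribute $O(1)$ to the expected regret.

*Comparison of gaps.* Suppose the estimates before phase $j$ are accurate. We claim that
$$\{\Delta_v\le\epsilon_j/2\}\subseteq A_j,\qquad \Delta_v\le2(\Delta_{w_j}+\epsilon_j).\tag{3}$$
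This is clear for $j=0$. Let $j\ge1$, and assume (3) for smaller indices. Since $v$ is a feasible choice for $w_j$, we have $|w_j-v|\le\epsilon_i/16$ on $A_i$ for all $i<j$.

Given $\theta$, take the largest $i<j$ with $\Delta_v(\theta)\le\epsilon_i/2$. Then $\theta\in A_i$, and either $\epsilon_i=2\epsilon_j$ or $\epsilon_i<4\Delta_v(\theta)$. Thus $|w_j-v|\le\max\{\epsilon_j/8,\Delta_v/4\}$ everywhere. It follows that $|\max w_j-\max v|\le\epsilon_j/8$, and hence
$$|\Delta_{w_j}-\Delta_v|\le(\epsilon_j+\Delta_v)/4.$$
This implies (3).

By (3), phase $j$ has expected regret $\widetilde O(\epsilon_j^{-1-\kappa/\nu})$. These terms sum to $\widetilde O(\mathsf R_T(\kappa))$. Each query in the last step has regret at most $2T^{-\nu/(2\nu+\kappa)}$. ∎

Say that a family of continuous linear functionals has *$\eta$-rank at most $m$* if all its members are within dual distance $\eta$ of one $m$-dimensional space of functionals.

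**Lemma 2.** *Let $\mathcal L$ be a family of functionals of norm at most $B$ on a Hilbert space, with $\eta$-rank at most $m$. There are $\ell_1,\dots,\ell_N\in\mathcal L$, with $N\lesssim m\log(2+B/\eta)$, such that*
$$\ell(g)^2\le4\eta^2\|g\|^2+\sum_{i\le N}\ell_i(g)^2\qquad\text{for all }\ell\in\mathcal L\text{ and all }g.$$

*Proof.* Identify functionals with vectors, and put $V_t=I+(4\eta^2)^{-1}\sum_{i\le t}\ell_i\otimes\ell_i$. As long as some $\ell\in\mathcal L$ has $\langle\ell,V_t^{-1}\ell\rangle>4\eta^2$, append it to the list. Each step at least doubles $\det V_t$.

Fischer's inequality bounds $\det V_t$ by the product of the determinants of its compressions to the $m$-dimensional space and to its orthogonal complement. Bounding these through their traces gives
$$t\log2\le m\log\Big(1+\frac{tB^2}{4\eta^2m}\Big)+\frac t4.$$
The process therefore stops within the stated number of steps. At that point, Cauchy–Schwarz gives $\ell(g)^2\le4\eta^2\langle g,V_Ng\rangle$. ∎

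From now on, fix $w$ in the unit ball and $\epsilon\in[1/T,\epsilon_0]$. Write $\lfloor x\rfloor_2$ for the largest integer power of two that is at most $x$, and put
$$A=\{\Delta_w\le\epsilon\},\qquad \eta=\epsilon/\log^2T,\qquad \rho=\lfloor\eta^{1/\nu}\rfloor_2.$$

**Lemma 3.** *Let $\mathcal L_0,\mathcal L_1,\dots$ be finitely many families of functionals of norm $O(1)$, where $\mathcal L_i$ has $O(\eta)$-rank at most $m_i$. Suppose the following hold, with uniform constants.*

1. *Evaluation at any $\theta\in A$ is a sum of $O(\log T)$ members of these families.*
2. *For $i\ge1$, each $\ell\in\mathcal L_i$ satisfies $\ell(g)^2\lesssim r_i^4\int|\nabla^2g|^2\,d\mu_\ell$ for a probability measure $\mu_\ell$ on $\{\Delta_w\le b_i\}$.*

*Then $w$ has an $\epsilon$-design of cost*
$$\widetilde O\Big(\frac{m_0}{\epsilon}+\sum_{i\ge1}\frac{m_ir_i^4(b_i+\epsilon)}{\epsilon^2}\Big).$$

*Proof.* Apply Lemma 2 to each $\mathcal L_i$ with $i\ge1$. Let $\xi'$ be the sum of the measures $\eta^{-2}r_i^4\mu_\ell$ over all selected functionals. Every member of these families then satisfies $|\ell(g)|\lesssim\eta\|g\|_{\xi'}$.

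By condition 1, the evaluations on $A$ have $O(\eta\log T)$-rank at most $m_0$ with respect to $\|\cdot\|_{\xi'}$. Apply Lemma 2 in this norm to obtain $\widetilde O(m_0)$ points of $A$. Form $\xi$ by adding mass $\eta^{-2}$ to $\xi'$ at each of them. For $\theta\in A$,
$$|g(\theta)|\lesssim\eta\log T\,\|g\|_\xi=\frac{\epsilon}{\log T}\|g\|_\xi.$$
So $\xi$ is an $\epsilon$-design for large $T$. Adding the costs of its parts gives the bound. ∎

*Proof of Theorem 1.* Put $r_0=\lfloor\eta^{1/\max\{\nu,6\}}\rfloor_2\ge\rho$ and $\tau=\lfloor\eta\rfloor_2$.

*Boxes of small regret.* For dyadic $r\in[\rho,r_0]$, cut $[0,1]$ at the multiples of $r$, and also at $2^{-j}$ and $1-2^{-j}$ whenever $\tau\le2^{-j}\le1/2$. This gives $\widetilde O(1/r)$ dyadic intervals of length at most $r$. Each one either has length $\tau$, or is at least its own length away from $\{0,1\}$. Passing from $r$ to $r/2$ keeps or halves each interval. Let $B_r(\theta)$ be the product of the intervals containing the coordinates of $\theta$, with ties broken to the left.

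Let $\theta\in A$, and let $h_i$ be the side lengths of $B_r(\theta)$. If $h_i=\tau$, then $h_i|\partial_i\Delta_w(\theta)|\lesssim\epsilon$. Otherwise, moving coordinate $i$ by $\pm h_i$ stays in $\mathcal X$. Since $\Delta_w\ge0$, Taylor's formula then gives $h_i|\partial_i\Delta_w(\theta)|\le\epsilon+O(h_i^2)$. A second use of Taylor's formula yields
$$\Delta_w\lesssim\epsilon+r^2\quad\text{on }B_r(\theta).\tag{4}$$

*Expansion.* Let $\mu_{r,\theta}$ be the uniform law on $B_r(\theta)$. Project $g$ in $L^2(\mu_{r,\theta})$ onto the polynomials of degree at most $q$ in each variable, and let $\Pi_rg(\theta)$ be the value of the projection at $\theta$. Rescaling the box to the unit cube gives
$$|\Pi_rg(\theta)|^2\lesssim\int g^2\,d\mu_{r,\theta}.\tag{5}$$
The operator $\Pi_r$ is a tensor product, so it maps a function of $\theta_C$ to a piecewise polynomial in $\theta_C$. Its rank on $\mathcal H$ is therefore $\widetilde O(r^{-d})$.

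Summing over dyadic $r$, we have
$$g(\theta)=\Pi_{r_0}g(\theta)+(g-\Pi_\rho g)(\theta)+\sum_{\rho<r\le r_0}\ell_{r,\theta}(g),\qquad \ell_{r,\theta}(g)=(\Pi_{r/2}g-\Pi_rg)(\theta).$$
By (1) and (5), the second term has dual norm $O(\rho^\nu)=O(\eta)$. Put the first two terms in $\mathcal L_0$, so that $m_0=\widetilde O(r_0^{-d})$.

For each $r$, the functionals $\ell_{r,\theta}$ with $\theta\in A$ span a space of dimension $\widetilde O(r^{-d})$. They vanish on affine functions. They also satisfy the bound (5), because $\mu_{r/2,\theta}\le2^D\mu_{r,\theta}$. Two applications of the Poincaré inequality on the box give
$$\ell_{r,\theta}(g)^2\lesssim r^4\int|\nabla^2g|^2\,d\mu_{r,\theta}.$$

*Cost.* Since $\nu>2$, we have $\epsilon=\widetilde O(r^2)$ for $r\ge\rho$. Lemma 3 and (4) give a design of cost
$$\widetilde O\Big(\epsilon^{-1}r_0^{-d}+\epsilon^{-2}\sum_{\rho<r\le r_0}r^{6-d}\Big).$$
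For $\nu\ge6$, the sum is empty and the cost is $\widetilde O(\epsilon^{-1-d/\nu})$. For $\nu<6$, bounding each summand at an endpoint gives
$$\widetilde O\big(\epsilon^{-1-d/6}+\epsilon^{-1-(d+\nu-6)/\nu}\big).$$
In this case $d^*=\max\{\nu d/6,\ d+\nu-6\}$. Lemma 1 now applies with $\kappa=d^*$.

The argument uses only that each group has at most $d$ elements. If $G$ is unknown, apply it to the kernel summed over all nonempty sets of at most $d$ coordinates. The unit ball of that kernel contains the unit ball of $\mathcal H$. ∎

## B Proof of Theorem 2

We first show that deep valleys force regret, and then construct them.

Fix a maximum clique $C$. Say that $G$ has *barriers of order $\beta$* if, for every small $\rho>0$, there are $\Phi\in\mathcal H$ with $\|\Phi\|\lesssim1$ and a $\rho$-separated set $\Lambda\subset\mathbb R^C$ with the following properties.

- The set $Z=\Lambda\cap[0,1]^C$ has $\gtrsim\rho^{-d}$ points.
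- Every $z\in Z$ equals $\theta_C$ for some zero $\theta$ of $\Phi$.
- $\Phi(\theta)\gtrsim\rho^{\beta-2}\operatorname{dist}(\theta_C,\Lambda)^2$ on $\mathcal X$.

**Lemma 4.** *Suppose $G$ has barriers of order $\beta$. There is $c>0$ such that $R_T^*(G)\ge T\epsilon/2$ whenever $\rho$ is small and*
$$\epsilon\le c\rho^\nu,\qquad T\le c\,\epsilon^{-2}\rho^{-d}\min\{1,\rho^{4+\beta}/\epsilon\}.$$
*In particular, $\beta\le\nu-4$ implies $R_T^*(G)=\Omega(\mathsf R_T(d))$. Both claims hold with noisy gradients as well.*

*Proof.* Rescale $\Phi$ by a constant so that $\|\Phi\|\le1/2$. Fix a smooth $\psi:\mathbb R^C\to[0,1]$ that equals one on the ball of radius $1/8$ and vanishes outside the ball of radius $1/4$. For $z\in Z$, put
$$g_z(\theta)=\epsilon\,\psi\big((\theta_C-z)/\rho\big),\qquad v_z=g_z-\Phi.$$
Sobolev scaling gives $\|g_z\|\lesssim\epsilon\rho^{-\nu}$, so $\|v_z\|\le1$ for small $c$. The sets $U_z=\{|\theta_C-z|\le\rho/4\}$ are disjoint. We have $\max v_z=\epsilon$, while $v_z\le0$ outside $U_z$.

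The derivatives of $g_z$ vanish unless $\rho/8\le|\theta_C-z|\le\rho/4$, and on that set $\Phi\gtrsim\rho^\beta$. Hence, pointwise,
$$\sum_z\big(g_z^2+|\nabla g_z|^2+|\nabla^2g_z|^2\big)\lesssim\epsilon^2+\epsilon^2\rho^{-4-\beta}\Phi.\tag{6}$$

Fix an algorithm. Let $P$ and $P_z$ be the laws of its history under the objectives $-\Phi$ and $v_z$. Its expected regret on $-\Phi$ is $\mathbb E_P\sum_t\Phi(\theta_t)$. If this is at least $T\epsilon$, we are done. Otherwise, (6) and the chain rule for relative entropy give
$$\frac1{|Z|}\sum_z\mathrm{KL}(P\|P_z)\lesssim\rho^d\,T\epsilon^2(1+\epsilon\rho^{-4-\beta})\le2c.$$
Choose $c$ so that this average is at most $1/8$.

Let $T_z$ count the queries in $U_z$. Since $\sum_zT_z\le T$, Pinsker's and Jensen's inequalities give
$$\frac1{|Z|}\sum_z\mathbb E_{P_z}T_z\le\frac T{|Z|}+\frac T4\le\frac T2.$$
So some $v_z$ has expected regret at least $T\epsilon/2$.

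If $\beta\le\nu-4$, take $\epsilon=c\rho^\nu$ and choose $\rho$ with $T=c\epsilon^{-2}\rho^{-d}$. Then $T\epsilon\asymp\mathsf R_T(d)$. ∎

**Lemma 5.** *Every well-connected graph has barriers of order $2$.*

*Proof.* Put $n=2q+1$, so that $G$ is $5dn^2$-connected.

*Auxiliary vertices.* For each $i\in C$, choose $n$ neighbors outside $C$, which we call its *digit vertices*. For each digit vertex, choose $n-1$ further neighbors outside $C$, one for each other digit vertex of the same $i$. All choices can be made distinct, since the minimum degree exceeds $d+dn^2$.

Deleting $C$ and the digit vertices leaves a graph of connectivity at least
$$5dn^2-d-dn\ \ge\ 10\,d\tbinom n2.$$
By Thomas & Wollan (2005), any $k$ disjoint pairs of vertices in a $10k$-connected graph can be joined by vertex-disjoint paths. Apply this to the further neighbors, paired in the natural way. We obtain a path between every two digit vertices of the same $i$. The interiors of these paths are disjoint, and they avoid $C$ and all digit vertices.

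*Encoding a grid.* Fix $i\in C$. Write $x=\theta_i$, and write $y_1,\dots,y_n$ for the coordinates of its digit vertices. Let $\chi:\mathbb R\to[0,1]$ be smooth and $1$-periodic, with $\chi=0$ on $[0,1/4]$ and $\chi=1$ on $[1/2,3/4]$. Let $J$ be the largest integer with $2^{-nJ}\ge\rho$. For $1\le j\le n$, define
$$F_j=\sum_{k=0}^{J-1}2^{-nk-j}\chi(4^ky_j),\qquad W_j=\sum_{k=0}^{J-1}2^{-nk-j}(\chi-\chi^2)(4^ky_j).$$
Since $2^{-nk}4^{qk}=2^{-k}$, their $C^q$ norms are bounded independently of $J$. Put
$$F=\sum_jF_j,\qquad W=\sum_jW_j,\qquad \Gamma=2^{-nJ}\{0,\dots,2^{nJ}-1\}.$$

The exponents $nk+j$ run through $1,\dots,nJ$. Rounding every value of $\chi$ to $0$ or $1$ therefore turns $F\in[0,1]$ into a point of $\Gamma$. Since $\min\{\chi,1-\chi\}\le2(\chi-\chi^2)$, we obtain $\operatorname{dist}(F,\Gamma)^2\le\operatorname{dist}(F,\Gamma)\le2W$. Consequently,
$$(x-F)^2+W\ge\tfrac14\operatorname{dist}(x,\Gamma)^2.\tag{7}$$

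Conversely, let $x=\sum_{l\le nJ}b_l2^{-l}\in\Gamma$ with $b_l\in\{0,1\}$. Take $y_j=\sum_{k<J}2b_{nk+j}4^{-k-1}\in[0,1]$. The fractional part of $4^ky_j$ lies in $b_{nk+j}/2+[0,1/6]$, so $\chi(4^ky_j)=b_{nk+j}$. Thus $F=x$ and $W=0$.

*Removing forbidden interactions.* The square in (7) contains the terms $2F_jF_{j'}$, which need not correspond to edges of $G$. Suppose the path joining digit vertices $j<j'$ has $L$ edges. Put $u_0=F_j$ and $u_L=-F_{j'}$. For $0<l<L$, put $u_l=2\theta_{a_l}-1$, where $a_l$ is the $l$th interior vertex. Define
$$E_{jj'}=L\sum_{l=1}^L(u_l-u_{l-1})^2-(F_j+F_{j'})^2.$$
By Cauchy–Schwarz, $E_{jj'}\ge0$. Equality holds when the $u_l$ are equally spaced, which is always feasible because $u_0,u_L\in[-1,1]$.

In the sum
$$\Phi_i=(x-F)^2+W+\sum_{j<j'}E_{jj'},$$
the products $F_jF_{j'}$ cancel. Every remaining term depends on one vertex or one edge of $G$, and has bounded $C^q$ norm. Every edge lies in a maximal clique, whose Sobolev order is at most $q$. Hence $\|\Phi_i\|\lesssim1$.

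Take $\Phi=\sum_{i\in C}\Phi_i$ and $\Lambda=\Gamma^C$. The grid spacing lies in $[\rho,2^n\rho)$. The functions $\Phi_i$ use disjoint sets of coordinates, so each point of $\Lambda$ extends to a zero of $\Phi$. Finally, (7) gives $\Phi\ge\frac14\operatorname{dist}(\theta_C,\Lambda)^2$. ∎

*Proof of Theorem 2.* Apply Lemma 4 with $\beta=2$. The case $\nu\ge6$ is its second claim.

Let $\nu<6$. Take $\epsilon=c\rho^6$ if $d\le6$, and $\epsilon=c\rho^\nu$ if $d>6$. In both cases, the largest horizon allowed by Lemma 4 has order $\epsilon^{-2-d^*/\nu}$. Choose $\rho$ so that this horizon equals $T$. Then $T\epsilon\asymp\mathsf R_T(d^*)$. ∎

*Proof of Corollary 1.* By Chernoff's bound, with probability tending to one, every two vertices have at least $p_g^2D/2$ common neighbors. The connectivity is then at least $p_g^2D/2$. Also $6\le d=O(\log D)$ with probability tending to one. The connectivity needed in Theorem 2 is only $O(\log^3D)$, so Theorems 1 and 2 apply. ∎

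## C Proof of Theorem 3

For part (a), we replace the boxes of Appendix A by paths that move only simplicial coordinates and stay in a near-optimal set. For part (b), we build barriers using one outside neighbor for each clique vertex.

We need three standard facts about semialgebraic sets. Such a set has *bounded complexity* if it is described in $O(1)$ variables by $O(1)$ polynomials of degree $O(1)$. No bound is placed on the coefficients. All constants below depend only on the complexity.

- **(S1)** Fixed first-order formulas preserve bounded complexity. For a set of bounded complexity with fibers $S(y)$, the connected components of the fibers form $O(1)$ families of bounded complexity. A point can be selected from each nonempty fiber by a map of bounded complexity. These are quantifier elimination, trivialization and definable choice (van den Dries, 1998).
- **(S2)** If a connected set of bounded complexity lies in a cube of side $r$, any two of its points are joined within it by a piecewise $C^1$ path of length $O(r)$ (Yomdin & Comte, 2004, Chapter 4).
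- **(S3)** A set of bounded complexity and dimension at most $a$, lying in a cube of side $r$, meets $O((r/\rho)^a)$ cells of a grid of mesh $\rho\le r$ (Yomdin & Comte, 2004, Chapter 5).

*Proof of Theorem 3(a).* Keep $w,\epsilon,\eta,\rho$ and $A$ from Appendix A. For each maximal clique $C$, we decompose the functionals $g\mapsto g_C(\theta_C)$, $\theta\in A$, as Lemma 3 requires. Write $p=p_C$ and $a=|C|-p$.

If $p=0$, these functionals have $O(\eta)$-rank $O(\rho^{-a})$ by (1), and we put them in $\mathcal L_0$.

Suppose $p\ge1$. Write $\theta_C=(x,y)$, where $x$ contains the simplicial coordinates. Only $g_C$ depends on $x$, so $\nabla_x^2g=\nabla_x^2g_C$. Put $r_0=\lfloor\eta^{1/(s_C+4)}\rfloor_2\ge\rho$.

*Step 1: nested connected sets.* Let $Q=X\times Y$ be a closed dyadic cube of side $r=2^j\rho\le r_0$, with $j\ge0$. Let $\pi_Q$ and $e_Q$ be given by (1) for $w_C$. For $y\in Y$, define
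$$S_Q(y)=\Big\{x'\in X:\ \pi_Q(x',y)\ge\max_X\pi_Q(\cdot,y)-(j+1)\epsilon-4e_Q\Big\}.$$
For each $\theta\in A$, fix nested dyadic cubes $Q_r(\theta)$ containing $\theta_C$. Put $\delta(x')=\max_{[0,1]^p} w_C(\cdot,y)-w_C(x',y)$. Then $\delta(x)\le\epsilon$, and replacing $x$ by $x'$ in $\theta$ gives a point with gap at most $\epsilon+\delta(x')$.

For $Q=Q_r(\theta)$, inequality (1) shows that $\max_X\pi_Q(\cdot,y)-\pi_Q(x',y)$ lies between $\delta(x')-\epsilon-2e_Q$ and $\delta(x')+2e_Q$. Therefore
$$X\cap\{\delta\le(j+1)\epsilon+2e_Q\}\ \subseteq\ S_Q(y)\ \subseteq\ \{\delta\le(j+2)\epsilon+6e_Q\}.\tag{8}$$
In particular, $x\in S_Q(y)$. Let $K_r(\theta)$ be the connected component of $x$ in this set. For the child $Q'=Q_{r/2}(\theta)$, (2) gives $6e_{Q'}\le2e_Q$. So (8) implies $K_{r/2}(\theta)\subseteq K_r(\theta)$ whenever $r>\rho$.

*Step 2: anchors.* Every nonempty compact $K\subset\mathbb R^p$ contains points $b_0,\dots,b_p$, which we call *anchors*, such that each $x\in K$ can be written as
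$$x=\sum_i\lambda_ib_i,\qquad \sum_i\lambda_i=1,\qquad|\lambda_i|\le1.\tag{9}$$
Indeed, take a simplex of maximal volume in the affine hull of $K$ with vertices in $K$, and apply Cramer's rule. Repeat vertices if needed.

Property (9) is first-order. By (S1), for each $Q$ there are $O(1)$ partial maps of $y$, of bounded complexity, which supply anchors for all components of $S_Q(y)$. Fix such anchors for $K_r(\theta)$, together with coefficients representing $x$, and put
$$L_{r,\theta}(g)=\sum_i\lambda_i\,g_C(b_i,y).$$
Also put $L_{\rho/2,\theta}(g)=g_C(x,y)$ and $\ell_{r,\theta}=L_{r/2,\theta}-L_{r,\theta}$. Then
$$g_C(\theta_C)=L_{r_0,\theta}(g)+\sum_{\rho\le r\le r_0}\ell_{r,\theta}(g).$$
For each cube $Q$ of side $r$, let $\mathcal L_Q$ be the family of $\ell_{r,\theta}$ with $\theta\in A$ and $Q_r(\theta)=Q$.

*Step 3: control by Hessians.* The functional $\ell_{r,\theta}$ combines at most $2p+2$ values $g_C(b,y)$, with $b\in K_r(\theta)$ and coefficients bounded by one. This combination vanishes on functions affine in the first argument.

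By (S2), join $x$ to each such $b$ by a path $\gamma\subseteq K_r(\theta)$ of length $O(r)$. Integrating twice along the path, with respect to arc length, gives
$$\big|g_C(b,y)-g_C(x,y)-\nabla_xg_C(x,y)\cdot(b-x)\big|\lesssim r\int_\gamma|\nabla_x^2g_C|.$$
Lift the paths to $\mathcal X$ by holding all other coordinates of $\theta$ fixed. Let $\mu$ be the average of their normalized arc-length measures, using a point mass for a constant path. Cauchy–Schwarz gives
$$\ell_{r,\theta}(g)^2\lesssim r^4\int|\nabla^2g|^2\,d\mu.$$
By (8), $\Delta_w\lesssim\epsilon\log T+e_Q$ on the support of $\mu$.

*Step 4: ranks.* We claim that $\mathcal L_Q$ has $O(\eta)$-rank $O((r/\rho)^a)$. For $r=\rho$, all evaluation points lie in $Q$, and the claim follows from (1).

For $r>\rho$, consider the tuple formed by $y$, the anchors of $K_{r/2}(\theta)$ and the anchors of $K_r(\theta)$. It lies on one of $O(1)$ graphs of maps of $y$ of bounded complexity. These graphs have dimension at most $a$ and lie in a cube of side $r$. By (S3), they meet $O((r/\rho)^a)$ cells of the $\rho$-grid.

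Within one cell, each evaluation point stays in a fixed cube of side $\rho$. By (1), the corresponding functionals are within $O(\rho^\nu)$ of a space of dimension $O(1)$. This proves the claim.

The same argument applies to $L_{r_0,\theta}$. Summing over the $r_0^{-|C|}$ cubes, these functionals have $O(\eta)$-rank $O(\rho^{-a}r_0^{-p})$. We put them in $\mathcal L_0$.

*Step 5: cost.* By (2) and Cauchy–Schwarz, $\sum_Qe_Q\lesssim r^{s_C-|C|}$ over the cubes of side $r$. In Lemma 3, the families at scale $r$ therefore contribute
$$\widetilde O\big(\epsilon^{-2}\rho^{-a}\,r^{4-p}(\epsilon+r^{s_C})\big).$$
Each of the two powers of $r$ is largest at an endpoint of $[\rho,r_0]$. We have $\rho^{s_C}\le\epsilon$ and $r_0^{s_C+4}\le\epsilon$. So the total contribution of $C$, including its part of $\mathcal L_0$, is
$$\widetilde O\big(\epsilon^{-1}\rho^{-a}(\rho^{4-p}+r_0^{-p})\big)=\widetilde O(\epsilon^{-1-\kappa_C/\nu}),\qquad \kappa_C=a+\max\Big\{p-4,\ \frac{\nu p}{s_C+4}\Big\}.$$
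This bound also covers $p=0$. Since $\max_C\kappa_C=d^\circ$, Lemmas 3 and 1 complete the proof. ∎

*Proof of Theorem 3(b).* Let $C$ be a maximum clique with no simplicial vertex. Every vertex of $C$ has a neighbor outside $C$. Choose one for each, and group the vertices of $C$ by their chosen neighbor. Since $C$ is maximal, each group has at most $d-1$ members.

Given a small $\rho$, put $K=\lfloor\rho^{-1/d}\rfloor$ and $M=K^{d-1}$. For a group with coordinates $x=(x_1,\dots,x_m)$ and outside coordinate $y$, define
$$\Phi_y=M^{-s}\Big[\sin^2(\pi K^my)+\sum_{j=1}^m\sin^2\pi(Mx_j-K^{j-1}y)\Big].$$
Each term depends on one vertex or one edge, and has frequency $O(M)$. Hence $\|\Phi_y\|\lesssim1$. Consider the Korobov-type lattice
$$\Lambda_y=M^{-1}\big(\mathbb Z^m+\mathbb Z\,K^{-m}(1,K,\dots,K^{m-1})\big).$$
It has $K^{dm}$ points in $[0,1)^m$. Each of its points in $[0,1]^m$ extends to a zero of $\Phi_y$, by taking $y=t/K^m$ for the appropriate integer $0\le t<K^m$.

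The lattice is $K^{-d}$-separated. To see this, suppose $t\not\equiv0\pmod{K^m}$, and take the largest $j\le m$ with $K^{j-1}t\not\equiv0\pmod{K^m}$. Then $K^{j-1}t/K^m$ is a non-integer multiple of $1/K$, so coordinate $j$ of the lattice vector has size at least $1/(MK)$. If $t\equiv0$, a nonzero lattice vector has length at least $1/M$.

Write $\|\cdot\|_{\mathbb T}$ for the distance to $\mathbb Z$, and let $t$ be an integer nearest to $K^my$. For each $j$,
$$\|Mx_j-K^{j-1}t/K^m\|_{\mathbb T}\le\|Mx_j-K^{j-1}y\|_{\mathbb T}+\|K^my\|_{\mathbb T}.$$
Since $|\sin\pi u|\ge2\|u\|_{\mathbb T}$, we obtain $\Phi_y\gtrsim M^{2-s}\operatorname{dist}(x,\Lambda_y)^2$.

Sum the functions $\Phi_y$ and take the product of the lattices. Since $M\asymp\rho^{-(d-1)/d}$, this gives barriers of order
$$\beta=2+(s-2)(d-1)/d.$$
The inequality $\beta\le\nu-4$ is equivalent to $\nu\ge(d^2+7d+4)/2$, so Lemma 4 applies. ∎

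## D Proof of Proposition 1

Here $d=2$ and $s=\nu+1$. We build barriers by letting each vertex along the path magnify the position of the previous one.

*Proof.* Choose an edge $C$ with at least $L-1$ further vertices on each side. Let $x_0$ be the coordinate of one endpoint, let $x_1,\dots,x_{L-1}$ be the next coordinates on its side, and set $x_L=0$. For large $K$, put
$$K_j=\big\lceil K^{(1-2/s)^{L-j}}\big\rceil,\qquad P_j=K_1\cdots K_j,\qquad \Phi=\sum_{j=1}^LK_j^{-s}\sin^2\pi(K_jx_{j-1}-x_j).$$
Then $\|\Phi\|\lesssim1$. Every $x_0\in P_L^{-1}\mathbb Z\cap[0,1]$ extends to a zero, by taking $x_j$ to be the fractional part of $P_jx_0$.

The telescoping identity $x_0=\sum_j(K_jx_{j-1}-x_j)/P_j$ gives
$$\operatorname{dist}(x_0,P_L^{-1}\mathbb Z)\le\sum_j\|K_jx_{j-1}-x_j\|_{\mathbb T}/P_j.$$
Since $K_j^s\asymp K_{j+1}^{s-2}$, all the numbers $K_j^{-s}P_j^2$ are comparable. Hence
$$\Phi\gtrsim K^{-s}P_L^2\operatorname{dist}(x_0,P_L^{-1}\mathbb Z)^2.$$
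Summing the geometric series in the exponent gives $P_L\asymp K^{s/\beta}$, where
$$\beta=\frac2{1-(1-2/s)^L}.$$

Given a small $\rho$, choose $K$ with $\rho\le P_L^{-1}\lesssim\rho$. Then $K^{-s}P_L^2\asymp\rho^{\beta-2}$. Adding the same construction at the other endpoint gives barriers of order $\beta$. The hypothesis says that $\beta\le\nu-4$, so Lemma 4 applies. The last claim follows because $\beta\to2$ as $L\to\infty$. ∎
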